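# Minimax Rates for Conditional Distance Covariance and Correlation: A Second Elbow

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional distance covariance and correlation measure how strongly two random vectors depend on each other at a given value of a third variable $Z\in\mathbb R^d$. We determine the minimax exponent for estimating them from $N$ observations when the conditional distribution is $s$-Hölder in $z$ with $s\le1$, the strength of the dependence is Hölder or constant, and the distribution of $Z$ is unknown and may be rough. The corresponding theory for conditional variances and treatment effects has two regimes. Here there are three. For dependence of constant strength the rate is $N^{-1/2}$ if $s\ge d/4$, $N^{-4s/(4s+d)}$ if $d/12\le s<d/4$, and $N^{-10s/(4s+3d)+o(1)}$ if $s<d/12$. The same exponents hold for every smooth functional of the conditional distribution that has a nondegenerate level surface other than a quadric. For the distance covariance they are attained by averaging products of distances within groups of seven sample points.

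## 1. Introduction

Many statistical questions ask how strongly $X$ and $Y$ are related once a third variable $Z$ is held fixed. If $Z$ is discrete, we can compare observations that share a value of $Z$. If $Z$ is continuous, we must compare observations whose $Z$ values are merely close. This paper asks how much accuracy that costs.

Póczos and Schneider extended the distance covariance and correlation of Székely et al. (2007) to the conditional quantities $\mathcal V(X,Y|Z=z)$ and $\mathcal R(X,Y|Z=z)$. They proved a weak consistency theorem, and left open the convergence rates and their dependence on the dimension and the densities. They also observed that for Gaussian variables these quantities do not vary with $z$, although the conditional distribution does. The same is true of $\mathcal R$ whenever $Z$ affects only the locations and scales of $X$ and $Y$. We therefore give the conditional distribution a smoothness $s\le 1$, and the strength of the dependence its own smoothness $\gamma\ge s$.

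Our *main contribution* is to show that the minimax exponent for both quantities is

$$\alpha=\min\left\{\frac{1}{2+\frac d\gamma},\ \ \frac{2}{2+\frac d\gamma+\frac d{2s}},\ \ \frac{5}{2+\frac d\gamma+\frac{3d}{2s}}\right\}.\tag{1}$$

The first term is the usual regression exponent. The second is known from conditional variances (Shen et al., 2020) and heterogeneous treatment effects (Kennedy et al., 2024). To our knowledge the third is new. For dependence of constant strength and Lipschitz conditional distributions, it is the smallest term as soon as $d\ge13$.

The explanation is geometric. The distributions with a given variance, covariance or treatment effect form a quadric, and a quadratic equation can be checked on two close observations. The level sets of $\mathcal V$ and $\mathcal R$ have a cubic term that no quadric reproduces, and estimating it takes additional close observations. When the distribution of $Z$ is rough, close pairs and close triples can represent different subpopulations, so separate estimates of the quadratic and cubic terms cannot be combined. We prove that no estimator avoids this loss, and that terms of degree four and higher cause no further loss.

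Section 2 discusses earlier work, and Section 3 recalls the dependence measures. Section 4 states the problem and the main theorem. We construct the estimator in Section 5 and give the lower bounds in Section 6. The longer proofs are in the Appendix.

**Notation:** $|\cdot|$ is a Euclidean or Hilbert norm. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends neither on $N$ nor on the unknown distribution, and $x\asymp y$ if $x\lesssim y\lesssim x$. Cubes are axis-parallel, and $N$ is assumed large. Subscripts $a$ and $e$ denote derivatives in the directions $a$ and $e$.

## 2. Related work

Wang et al. (2015) studied kernel estimators and tests based on conditional distance correlation, and Sheng and Sriperumbudur (2023) related it to kernel measures. Neykov et al. (2021) found minimax rates for testing conditional independence under smoothness in total variation, the type of assumption used here.

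Robins et al. (2008, 2009) developed higher-order estimators and lower bounds for semiparametric functionals, with an elbow at $s=d/4$. Shen et al. (2020) obtained the first two terms of (1) for a univariate variance function, and Kennedy et al. (2024) obtained them for conditional treatment effects. Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant conditional variance under rough design. The former show that roughness can make the rate $N^{-4s/(4s+d)}$ unattainable. For the variance this cannot happen when $s\le1$, because close pairs attain that rate. For integrals of smooth functions of a density, the cubic term does not change the rate (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996).

We borrow several ideas. Close pairs appear in Robins et al. (2008) and Shen et al. (2020), and third-order expansions in Kerkyacharian and Picard (1996). Least favorable designs with gaps appear in Kennedy et al. (2024). Constructing priors by duality and moment matching goes back at least to Lepski et al. (1999). The main new ingredient is a multiscale moment matching lemma (Lemma 15).

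## 3. Conditional Distance Covariance and Correlation

Let $\varphi$ be a map into a real separable Hilbert space with $\langle\varphi(x),\varphi(x')\rangle=|x|+|x'|-|x-x'|$. The distance covariance can be written as (Lyons, 2013)

$$\mathcal V(X,Y)=\big|\mathbb E[\varphi(X)\otimes\varphi(Y)]-\mathbb E\varphi(X)\otimes\mathbb E\varphi(Y)\big|^2.\tag{2}$$

Put $\mathcal V(X)\doteq\mathcal V(X,X)$ and $\mathcal R(X,Y)\doteq\mathcal V(X,Y)/\sqrt{\mathcal V(X)\mathcal V(Y)}$. For real variables, (2) becomes

$$\mathcal V(X,Y)=4\iint\operatorname{Cov}(1\{X>x\},1\{Y>y\})^2\,dx\,dy.\tag{3}$$

**Definition 1 (Conditional distance covariance and correlation)** *$\mathcal V(X,Y|Z=z)$, $\mathcal V(X|Z=z)$ and $\mathcal R(X,Y|Z=z)$ are the above quantities under the conditional law given $Z=z$. Their averages over $Z$ are $\mathcal V(X,Y|Z)$, $\mathcal V(X|Z)$ and $\mathcal R(X,Y|Z)$.*

**Definition 2 (Smooth functional)** *A parameter of the law of a random element $U$ is a smooth functional if it equals $\Phi(\mathbb EW)$. Here $W$ is a bounded function of $U$ with values in a separable Hilbert space, and $\Phi$ is infinitely differentiable, with each derivative bounded on bounded sets.*

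**Lemma 3** *Let $U=(X,Y)$ with $|X|,|Y|\le1$. Then $\mathcal V$ is a smooth functional, with $\Phi$ a polynomial of degree four. On the laws with $\mathcal V(X),\mathcal V(Y)\ge v_0>0$, $\mathcal R$ agrees with a smooth functional.*

**Proof** Let $W$ consist of $\varphi(X)$, $\varphi(Y)$ and their three tensor products of order two, and use (2). For $\mathcal R$, extend $t^{-1/2}$ smoothly from $[v_0,\infty)$ to $\mathbb R$. ■

## 4. Formal Problem Setup

We observe $N$ i.i.d. copies of $(U,Z)$, where $Z\in[0,1]^d$. Let $(P_z)_{z\in[0,1]^d}$ be the conditional laws of $U$. For a smooth functional, write $f(z)\doteq\mathbb E_{P_z}W$ and $\theta(z)\doteq\Phi(f(z))$. Fix $0<s\le1$, $s\le\gamma\le\infty$, $L>0$, $0<c_0\le1/10$ and $z_0\in[0,1]^d$.

**Definition 4 (The model)** *We assume the following.*

- *(A1) $\mathrm{TV}(P_z,P_{z'})\le L|z-z'|^s$ for all $z,z'$.*
- *(A2) If $\gamma<\infty$, the derivatives of $\theta$ of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. If $\gamma=\infty$, then $\theta$ is constant.*
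- *(A3) $\Pr(Z\in Q)\ge c_0\operatorname{Vol}(Q)$ for every cube $Q\subset[0,1]^d$ of volume at least $1/N$.*

*The minimax risk is $\mathfrak M_N\doteq\inf_{\hat\theta}\sup\,(\mathbb E|\hat\theta-\theta(z_0)|^2)^{1/2}$, with the supremum over this model.*

Every density bounded below by $c_0$ satisfies (A3). The condition places no restriction on the law of $Z$ at scales finer than the spacing of the sample. When $\gamma=\infty$, the target is also the averaged quantity $\mathcal V(X,Y|Z)$ or $\mathcal R(X,Y|Z)$.

For brevity, let $A\doteq2+d/\gamma$ and $D\doteq d/s$. The terms of (1) are

$$\alpha_1=\frac1A,\qquad\alpha_2=\frac2{A+D/2},\qquad\alpha_3=\frac5{A+3D/2}.$$

They are the smallest for $D\le2A$, for $2A\le D\le6A$, and for $D\ge6A$, respectively. In every case $\alpha D<10/3$.

**Theorem 5 (Minimax exponent)** *Let $X$ and $Y$ take values in Euclidean unit balls. Let $\theta(z)$ be $\mathcal V(X,Y|Z=z)$ or $\mathcal R(X,Y|Z=z)$. In the second case, add to the model that both conditional distance variances are at least $v_0\in(0,1/4]$. Then for every $\eta>0$,*

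$$N^{-\alpha-\eta}\lesssim\mathfrak M_N\lesssim N^{-\alpha}.$$

*If $D\le6A$, the lower bound also holds with $\eta=0$.*

**Proof** Combine Lemma 3 with Theorem 8, and Lemma 11 with Theorem 10. ■

## 5. Estimation

Let $\epsilon\doteq N^{-\alpha}$, and partition $[0,1]^d$ into *cells* of side $h\doteq1/\lfloor N^{1/d}\rfloor$. Among the numbers $h,h/2,h/4,\dots$, let $\delta_1$ and $\delta_2$ be the largest ones satisfying

$$\delta_1^{2s}\le\epsilon,\qquad h^{2s}\delta_2^{s}\le\epsilon.$$

Since $\alpha D<4$, we have $h^{4s}\le\epsilon$ and $\delta_1\le\delta_2$. Each cell thus has nested partitions into cubes of sides $\delta_2$ and $\delta_1$.

Split the sample into two halves. For each cell, fix a cube in $[0,1]^d$ of volume $N^{-1/2}$ that contains it. Let $\hat f$ be the average of $W$ over the points of the first half in that cube, or $0$ if there are none. Let $\hat\Phi$ be the Taylor polynomial of $\Phi$ at $\hat f$ of degree $K$, where $K\ge4$ is fixed and satisfies $(K+1)\min\{1/2,s/d\}\ge1$.

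Now number the points of the second half that fall in the cell, in their order of appearance. Call the cell *usable* if

- it contains at least $K+3$ such points,
- $Z_1$ and $Z_2$ share a cube of side $\delta_1$, and
- $Z_3$ shares their cube of side $\delta_2$.

For a usable cell, consider

$$\begin{aligned}T(g)\doteq{}&\hat\Phi(g)+\hat\Phi'(g)\Big[\tfrac{W_1+W_2}2-g\Big]+\tfrac12\hat\Phi''(g)[W_1-g,W_2-g]\\&+\tfrac16\hat\Phi'''(g)[W_1-g,W_2-g,W_3-g].\end{aligned}\tag{4}$$

This is a polynomial in $g$ of degree at most $K$. Write its homogeneous part of degree $j$ as a $j$-linear form, and evaluate that form at $W_4,\dots,W_{j+3}$. Let $\hat T$ be the sum of the results over $j$.

Let $\mathcal G$ be generated by the first half of the sample, the cell memberships of the second half, and the values $Z_1,Z_2,Z_3$ in each cell.

**Lemma 6 (Bias in one cell)** *Given $\mathcal G$, the statistics $\hat T$ of the usable cells are independent and uniformly bounded, and*

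$$\Big|\mathbb E[\hat T|\mathcal G]-\tfrac12\big(\theta(Z_1)+\theta(Z_2)\big)\Big|\lesssim\epsilon+\Xi.$$

*Here $\Xi$ depends only on the cell and the first half of the sample, and $\mathbb E\,\Xi^2\lesssim1/N$.*

**Proof** See Appendix A. ■

It remains to extrapolate to $z_0$. Consider the polynomials of degree less than $\gamma$, or the constants if $\gamma=\infty$, and let $k_0$ be the dimension of this space. Choose disjoint small cubes $Q_1,\dots,Q_{k_0}\subset[0,1]^d$ around points at which interpolation is unique. If these cubes are small enough, the following holds by continuity of the matrix inverse. For all $y_i,y_i'\in Q_i$ and $y\in[0,1]^d$ there are uniformly bounded weights $\lambda_i$ with

$$\sum_i\lambda_i\,\frac{\pi(y_i)+\pi(y_i')}2=\pi(y)\quad\text{for every such polynomial }\pi.\tag{5}$$

Rescale $[0,1]^d$, together with the $Q_i$, onto a subcube of side $r\doteq\epsilon^{1/\gamma}$ that contains $z_0$. Let $n$ be the minimum over $i$ of the number of usable cells inside $Q_i$.

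**Lemma 7 (Number of usable cells)** *For some constant $c>0$, $\Pr(n<c\epsilon^{-2})\lesssim\epsilon^2$.*

**Proof** See Appendix A. ■

For $j=1,\dots,n$, take the $j$th usable cell of each $Q_i$. Combine their statistics $\hat T$ using the weights (5) for their pairs $(Z_1,Z_2)$ and the point $z_0$. Let $\hat\theta$ be the average of these $n$ combinations, and let $\hat\theta=0$ if $n=0$.

**Theorem 8 (Upper bound)** *For every smooth functional, $\mathbb E|\hat\theta-\theta(z_0)|^2\lesssim N^{-2\alpha}$ uniformly over the model.*

**Proof** Given $\mathcal G$, the variance is $O(1/n)$. By Lemma 6, (5) and (A2), the conditional bias is $O(\epsilon+r^\gamma)=O(\epsilon)$ plus a bounded multiple of an average of terms $\Xi$. The term $r^\gamma$ is absent when $\gamma=\infty$. The cells are selected independently of the first half of the sample, so the average of the $\Xi$ has second moment $O(1/N)=O(\epsilon^2)$. Since $\hat\theta$ and $\theta$ are bounded, Lemma 7 completes the proof. ■

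If $\Phi$ is quadratic, the errors $h^{2s}\delta_2^s$ and $h^{4s}$ in the proof of Lemma 6 vanish. We may then take $\delta_2=h$ and obtain the exponent $\min\{\alpha_1,\alpha_2\}$. Thus for $D>6A$ the conditional distance covariance is polynomially harder to estimate than the ordinary conditional covariance.

### 5.1. A Seven-Point Statistic

For $\mathcal V$ we have $\hat\Phi=\Phi$, so no preliminary estimate is needed. Let

$$d_X(i,j,k,l)\doteq|X_i-X_j|-|X_j-X_k|+|X_k-X_l|-|X_l-X_i|,$$

and define $d_Y$ likewise. Let $H_{ijkl}$ be the average of $d_Xd_Y/4$ over the orderings of the four indices. By (2), this is a symmetric unbiased kernel for $\mathcal V$. Expanding (4) in terms of it shows that we may take

$$\hat T=4H_{1234}+2H_{1245}-4H_{1345}-4H_{2345}+4H_{3456}-H_{4567}.$$

## 6. Lower Bounds to Demonstrate Optimality

For the lower bounds we restrict $U$ to a finite set $\mathcal U$. A smooth functional is then a smooth function of the probability vector $q\in\mathbb R^{\mathcal U}$, which we write as $\Phi(q)$.

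**Definition 9 (Cubic point)** *A strictly positive probability vector $q_*$ is a cubic point of $\Phi$ if it lies in an affine family of laws*

$$q(u,v)=q_*+\sum_{i=1}^\kappa u_iq_i+v\nu,\qquad(u,v)\in\mathbb R^\kappa\times\mathbb R\text{ near }0,$$

*with the following properties. First, $\partial_v\Phi\ne0$ at $q_*$, so the level set through $q_*$ is locally a graph $v=\psi(u)$. Second, for some $e\in\mathbb R^\kappa$ and $a\in\mathbb C^\kappa$,*

$$\psi_{ee}(0)\ne0,\qquad\psi_{aa}(0)=0,\qquad\psi_{aaa}(0)\ne0.$$

**Theorem 10 (Lower bound)** *If a smooth functional has a cubic point $q_*$, then $\mathfrak M_N\gtrsim N^{-\alpha-\eta}$ for every $\eta>0$. If $D\le6A$, this also holds for $\eta=0$. The bound remains true when all $P_z$ must lie in a given neighborhood of $q_*$ and $Z$ must have a density. If $\gamma=\infty$, that density can be bounded by a constant depending only on $d$, $s$ and $\eta$.*

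**Proof** See Appendices B–D. ■

In the third regime, the proof uses two priors that share a random multiscale background. They reach two different level sets of $\Phi$ through mean-zero perturbations at a very fine scale, so only very close pairs of observations can tell them apart. The frequency of such pairs depends on the fine structure of the law of $Z$. We correlate this structure with the background so that the evidence from a pair cancels exactly, unless further observations are unusually close to it or to each other.

### 6.1. Distance Covariance and Correlation

**Lemma 11** *$\mathcal V$ has a cubic point. $\mathcal R$ has one at which both distance variances exceed $1/4$.*

**Proof** It suffices to consider real $X$ and $Y$.

For $\mathcal V$, let $X\in\{-1,0,1\}$ and $Y\in\{0,1\}$. Put $I_1=1\{X\ge0\}$ and $I_2=1\{X=1\}$. Take a strictly positive law with $c_i\doteq\operatorname{Cov}(I_i,Y)>0$, and center $I_1,I_2,Y$ at their means under this law. The means of $I_1,I_2,Y,I_1Y,I_2Y$ are affine coordinates on the simplex. Set them equal to $u_1,\ 0,\ u_2,\ c_1+v,\ c_2+u_1$. By (3),

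$$\mathcal V=4(c_1+v-u_1u_2)^2+4(c_2+u_1)^2.$$

Hence $\psi(u)=u_1u_2+G(u_1)$, where $G(t)=\sqrt{c_1^2+c_2^2-(c_2+t)^2}-c_1$. We have $G''(0)=-(c_1^2+c_2^2)/c_1^3\ne0$ and $G'''(0)=-3c_2(c_1^2+c_2^2)/c_1^5\ne0$. Take $e=(1,0)$ and $a=(1,-G''(0)/2)$.

For $\mathcal R$, let $X,Y\in\{-1,1\}$ have means $\mu_1,\mu_2$, and let $\tau=\mathbb E[XY]$. By (3), $\mathcal R$ is the square of the Pearson correlation $\varrho$. Its level sets are therefore locally

$$\tau=\mu_1\mu_2+\varrho\sqrt{(1-\mu_1^2)(1-\mu_2^2)}.$$

Take $\mu_1=3/5$, $\mu_2=0$ and $\varrho=12/25$. Then $\tau=48/125<2/5$, so the law is strictly positive. The distance variances are $(16/25)^2$ and $1$. With $e=(0,1)$ and $a=(48/25,1)$, differentiation gives

$$\psi_{ee}=-\tfrac45\varrho\neq0,\qquad\psi_{aa}=\tfrac{96}{25}-8\varrho=0,\qquad\psi_{aaa}=-\tfrac{864}{25}\varrho\ne0.\qquad■$$

### 6.2. Other Functionals

The second example also covers the conditional Pearson correlation. In fact, quadrics are the only nondegenerate surfaces without cubic points.

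**Corollary 12** *Suppose that, in some affine family of strictly positive laws on a finite set, a smooth functional has a connected regular piece of a level hypersurface that has dimension at least two, has nondegenerate second fundamental form, and lies in no quadric. Then its minimax exponent is (1).*

**Proof** We use the Maschke–Pick–Berwald theorem (Nomizu and Sasaki, 1994, Chapter II): a connected nondegenerate hypersurface of dimension at least two whose Fubini–Pick cubic form vanishes identically lies in a quadric. In graph coordinates, this form vanishes at a point exactly when the cubic Taylor term is divisible by the quadratic one. So divisibility fails at some point.

A quadratic form of rank at least two is squarefree. By the Nullstellensatz, some complex zero of the quadratic term is not a zero of the cubic term. This gives a cubic point, and Theorems 8 and 10 apply. ■

## 7. Conclusion

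We found the minimax exponent for conditional distance covariance and correlation, and showed that it is shared by a broad class of nonlinear functionals. It has a second elbow that does not appear for variances or covariances.

Several questions remain. In the third regime our bounds differ by a factor $N^{o(1)}$. Our least favorable laws of $Z$ vanish on parts of the cube, and we do not know the rate when its density is bounded below pointwise or is known. The estimator uses the values of $s$ and $\gamma$, and we have not treated $s>1$ or unbounded $X$ and $Y$.

# Supplementary Material–Appendix

## Appendix A. Proofs of Lemmas 6 and 7

### Proof of Lemma 6

The derivatives of $\hat\Phi$ are bounded on bounded sets, uniformly in $\hat f$, so $\hat T$ is bounded. Given $\mathcal G$, the vectors $W$ of the second half are independent. In a usable cell, $W_i$ has mean $f_i\doteq f(Z_i)$ for $i\le3$, and the remaining ones have mean $g\doteq\mathbb E[W|Z\in\text{cell}]$. Hence $\mathbb E[\hat T|\mathcal G]$ is (4) evaluated at this $g$, with $f_i$ in place of $W_i$.

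Put $\bar f=(f_1+f_2)/2$, $x=\bar f-g$ and $y=(f_1-f_2)/2$. By (A1),

$$|x|\lesssim h^s,\qquad|y|\lesssim\delta_1^s,\qquad|f_3-\bar f|\lesssim\delta_2^s.$$

Since $f_1-g=x+y$ and $f_2-g=x-y$, the terms linear in $y$ cancel. Therefore

$$\mathbb E[\hat T|\mathcal G]=\sum_{j=0}^3\frac{\hat\Phi^{(j)}(g)[x,\dots,x]}{j!}+O(\delta_1^{2s}+h^{2s}\delta_2^s).$$

The sum equals $\hat\Phi(\bar f)+O(h^{4s})$, and $\hat\Phi(\bar f)=\frac12(\hat\Phi(f_1)+\hat\Phi(f_2))+O(\delta_1^{2s})$. All these errors are $O(\epsilon)$.

Finally, $|\hat\Phi(f_i)-\theta(Z_i)|\lesssim\Xi\doteq\sup_{z\in\text{cell}}|\hat f-f(z)|^{K+1}$. By (A3), $\hat f$ averages at least $c\sqrt N$ points, except with probability $e^{-c'\sqrt N}$. Its bias is $O(N^{-s/(2d)})$. Its stochastic error is $O(N^{-1/4})$ in every fixed moment, by the bounded differences inequality. The choice of $K$ gives $\mathbb E\,\Xi^2\lesssim1/N$. ■

### Proof of Lemma 7

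By (A3), each cell receives at least $K+3$ points with probability bounded away from zero. Given the cell memberships, its points are i.i.d. Let $\pi(\cdot)$ denote conditional probability in the cell. Let $Q$ and $Q'$ range over its cubes of sides $\delta_2$ and $\delta_1$. By convexity, the two conditions on $Z_1,Z_2,Z_3$ hold with probability

$$\sum_Q\pi(Q)\sum_{Q'\subset Q}\pi(Q')^2\ge\Big(\frac{\delta_1}{\delta_2}\Big)^d\sum_Q\pi(Q)^3\ge\Big(\frac{\delta_1}h\Big)^d\Big(\frac{\delta_2}h\Big)^d.$$

Since $Nr^d\ge\epsilon^{-2}\to\infty$, each $Q_i$ contains $\asymp Nr^d$ cells. The expected number of usable cells in it is thus at least a constant times

$$\begin{aligned}&N\epsilon^{A-2}\min\{1,N\epsilon^{D/2}\}\min\{1,N^3\epsilon^D\}\\&\qquad=\epsilon^{-2}\min\{N\epsilon^A,\ N^2\epsilon^{A+D/2},\ N^5\epsilon^{A+3D/2}\}=\epsilon^{-2}.\end{aligned}$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the indicators of usability have nonpositive covariances. The variance of their sum is at most its mean, and Chebyshev's inequality proves the lemma. ■

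## Appendix B. Reduction to Testing and the First Two Regimes

From now on $\epsilon\to0$ denotes the separation between two hypotheses. Let $\theta_*=\Phi(q_*)$. Replace $\psi$ by its Taylor polynomial of degree three at $0$, and put

$$\Gamma(u)\doteq q(u,\psi(u)).$$

Then $\Gamma$ is a polynomial map, and its derivatives of order at least two are multiples of $\nu$. For small $u$, $\psi_{ee}(u)$ and $\psi_{aaa}(u)$ are bounded away from zero, while $\psi_{aa}(u)=O(|u|)$.

**Lemma 13 (Reaching a level set)** *After replacing $\Phi$ by $-\Phi$ if necessary, the following holds whenever $\rho_0^4=o(\epsilon)$. For each $|u|\le\rho_0$ and each $\vartheta\in[\theta_*+\epsilon,\theta_*+2\epsilon]$, there is a two-valued random variable $t$ with*

$$\mathbb Et=0,\qquad|t|\lesssim\sqrt\epsilon,\qquad\Phi(\Gamma(u)+t\Gamma_e(u))=\vartheta.$$

**Proof** Near $q_*$, $\Phi-\theta_*$ is a smooth nonvanishing multiple of $v-\psi(u)+O(|u|^4)$. The point $\Gamma(u)+t\Gamma_e(u)$ has coordinates $(u+te,\ \psi(u)+t\psi_e(u))$. So for $|t|\lesssim\sqrt\epsilon$, the value of $\Phi-\theta_*$ at this point is $ct^2+o(\epsilon)$, where $c\ne0$ because $\psi_{ee}(0)\ne0$. Choose the sign of $\Phi$ so that $c>0$. The equation then has a positive and a negative root, both of order $\sqrt\epsilon$. Weight them to have mean zero. ■

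We fix one such law of $t$ for each pair $(u,\vartheta)$.

**Lemma 14 (Poisson mixtures)** *Let $g_1,g_2$ be random functions on a finite probability space, with values in $[c,C]$, where $c>0$. Let $\lambda\le1$ and*

$$\Delta_j(x_1,\dots,x_j)\doteq\mathbb E\prod_{l\le j}g_1(x_l)-\mathbb E\prod_{l\le j}g_2(x_l).$$

*The squared Hellinger distance between the mixed Poisson processes with intensities $\lambda g_1$ and $\lambda g_2$ is at most $C'\sum_{j\ge1}(C'\lambda)^j\|\Delta_j\|_2^2/j!$, where $C'$ depends only on $c$ and $C$.*

**Proof** On configurations of $j$ points, take $\lambda^j/j!$ times the product measure as reference. The two densities are $\mathbb E[e^{-\lambda\int g_i}\prod_lg_i(x_l)]\ge e^{-C}c^j$. Expanding the exponential shows that their difference has $L^2$ norm, under the product measure, at most $\sum_l\lambda^l\|\Delta_{j+l}\|_2/l!$. By the Cauchy–Schwarz inequality, the squared Hellinger distance is at most

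$$e^{C+\lambda}\sum_{j,l}\frac{(\lambda/c)^j\lambda^l}{j!\,l!}\|\Delta_{j+l}\|_2^2.$$

Collect the terms with equal $j+l$. ■

**The hypotheses.** Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ and $\chi(0)=1$. Put $r=C_1\epsilon^{1/\gamma}$ and

$$\theta_1(z)\doteq\theta_*+\epsilon,\qquad\theta_2(z)\doteq\theta_*+\epsilon+\epsilon\chi((z-z_0)/r).$$

If $\gamma=\infty$, take $r=1$ and $\chi\equiv1$ instead. For large $C_1$, both functions satisfy (A2) and have small $s$-Hölder constants.

Near $q_*$, a member of the family $q(u,v)$ is a smooth function of $u$ and the value of $\Phi$. Hence a small function $u(z)$ with small $s$-Hölder constant, together with $\theta_i$, defines conditional laws that satisfy (A1) and (A2). It is enough to specify $u(z)$ on a finite set of *sites*, because real $s$-Hölder functions extend with the same constant and bounds.

Our priors will have finite support. They assign each site a mass $\mu(z)\in[1/2,3]$, and the law of $Z$ is proportional to $\mu$. Consider the Poisson experiment in which site $z$ receives on average $4N\mu(z)/\#\{\text{sites}\}$ observations. With probability tending to one, it supplies at least $N$ i.i.d. observations. If the Hellinger distance between the two mixtures is at most $1/2$, Le Cam's two-point argument therefore gives $\mathfrak M_N\gtrsim\epsilon$.

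To give $Z$ a density, spread each site over a cube whose side tends to zero. The conditional laws are continuous in $z$, so this changes the distance between the mixtures arbitrarily little.

**The case $D\le2A$.** Let $Z$ be uniform and $u\equiv0$. The Kullback–Leibler divergence between the two samples is $O(Nr^d\epsilon^2)=O(N\epsilon^A)$. Take $\epsilon=cN^{-\alpha_1}$ with $c$ small.

**The case $2A<D\le6A$.** Take $\epsilon=cN^{-\alpha_2}$. Let the sites have equal masses and form a grid whose spacing $\delta$ is a large multiple of $\epsilon^{1/(2s)}$. Then $N\delta^d\to0$, so (A3) holds. Independently at each site, apply Lemma 13 with $u=0$ and $\vartheta=\theta_i(z)$. The choice of $\delta$ gives (A1).

At a single site we have $\lambda\asymp N\delta^d$, $\Delta_1=0$ and $|\Delta_j|\le C^j\epsilon$. Only $O((r/\delta)^d)$ sites differ between the hypotheses. By Lemma 14, the total squared Hellinger distance is $O(N^2r^d\delta^d\epsilon^2)=O(N^2\epsilon^{A+D/2})$, which is small for small $c$.

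## Appendix C. Matching Moments on a Tree

Fix even integers $p$ and $J$ with $2\le J\le p/2$. Constants may now depend on them. Let $b$ be a large multiple of $p$, and put

$$B\doteq b^d,\qquad\rho_\ell\doteq b^{-s(p+2+\ell)}\quad(0\le\ell\le J).$$

Since $J\le p/2$,

$$\rho_0^3\le\rho_J^2\quad\text{and}\quad\rho_0^2\le\rho_J.\tag{6}$$

A *leaf* is a word $w\in\{1,\dots,B\}^J$, and $w\wedge w'$ is the length of the common prefix of two words. A *background* $\omega=(m,u)$ assigns to each leaf a mass $m(w)\in[1,2]$ and a vector $u(w)\in\mathbb R^\kappa$ such that

$$|u(w)|\le\rho_0,\qquad|u(w)-u(w')|\le\rho_{w\wedge w'}.$$

For $0\le j\le p-2$, the *shape* of a tuple $(w_0,\dots,w_j)$ is the array $\sigma_{ii'}=w_i\wedge w_{i'}$. The number of shapes is bounded independently of $b$. The automorphisms of the tree act transitively on the tuples of each shape.

Let $\ell_1\ge\ell_2\ge\ell_3$ be the three largest of $\sigma_{01},\dots,\sigma_{0j}$, padded with zeros if $j<3$. Call $\sigma$ *loose* if its leaves are distinct and $\ell_1+\ell_2+\ell_3\le J$, and *tight* otherwise. For independent uniform leaves, the $\sigma_{0i}$ are independent and $\Pr(\sigma_{0i}\ge\ell)=B^{-\ell}$. A union bound gives

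$$\Pr(\text{the shape is tight})\lesssim B^{-J}.\tag{7}$$

Let $\operatorname{Avg}_\sigma$ denote the average over the tuples of shape $\sigma$. For a real function $k$ on the leaves, define

$$M_\sigma(\omega,k)\doteq\operatorname{Avg}_\sigma\ k(w_0)\,m(w_0)^2\,\Gamma(u(w_0))^{\otimes2}\otimes\bigotimes_{i=1}^jm(w_i)\Gamma(u(w_i)).$$

For loose $\sigma$, define $M'_\sigma(\omega,k)$ by the same formula with $\Gamma_e(u(w_0))^{\otimes2}$ in place of $\Gamma(u(w_0))^{\otimes2}$. For tight $\sigma$, put $M'_\sigma=0$. Let $M$ and $M'$ collect these tensors over all shapes, and let

$$\mathcal M\doteq\{M(\omega,k):\omega\text{ a background},\ |k|\le1\}.$$

This is a compact symmetric set in a space of bounded dimension.

**Lemma 15 (Moment matching)** *For every background $\omega$ and every real function $y$ on the leaves,*

$$M'(\omega,y)\in\frac{C\max|y|}{\rho_0^2\rho_J}\operatorname{conv}\mathcal M.$$

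**Proof** Let $P=(P_\sigma)$ be a linear functional, and put

$$S\doteq\max_{M\in\mathcal M}|P(M)|,\qquad\Omega\doteq S/(\rho_0^2\rho_J).$$

By the separation theorem, it suffices to show that $|P(M'(\omega,y))|\lesssim\Omega\max|y|$.

Both $M$ and $M'$ are invariant under exchanging the first two tensor factors. They are also invariant under relabeling $1,\dots,j$ simultaneously in the shapes and in the factors. By averaging, we may assume that $P$ has the same symmetries. Define

$$F_\sigma(u_0,\dots,u_j)\doteq P_\sigma\big(\Gamma(u_0)^{\otimes2}\otimes\Gamma(u_1)\otimes\dots\otimes\Gamma(u_j)\big),$$

$$\mathcal K_\sigma\doteq\{(u_0,\dots,u_j):|u_i|\le\rho_0,\ |u_i-u_{i'}|\le\rho_{\sigma_{ii'}}\text{ for all }i,i'\}.$$

*Step 1: for every loose shape $\tau$, $|F_\tau|\lesssim S$ on $\mathcal K_\tau$.*

Fix $(u_0,\dots,u_j)\in\mathcal K_\tau$. The *color* of a leaf is the word obtained by reducing its letters modulo $p$. Since $j<p$, there are colors $c_0,\dots,c_j$ whose tuple has shape $\tau$. They are distinct because $\tau$ is loose.

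For a leaf $w$, let $i(w)$ be the smallest index for which $c_i$ has the longest common prefix with the color of $w$. Put $u(w)=u_{i(w)}$. Suppose $w\wedge w'=\ell$. If that longest prefix is shorter than $\ell$, then $i(w)=i(w')$. Otherwise $c_{i(w)}\wedge c_{i(w')}\ge\ell$. In both cases $|u(w)-u(w')|\le\rho_\ell$, as a background requires.

Give the leaves of color $c$ the mass $x_c\in[1,2]$, and let $k$ be the indicator of the color $c_0$. Then $P(M(\omega,k))$ is a polynomial in the $x_c$ whose degree and number of variables are bounded. It is at most $S$ in absolute value on a fixed cube, so its coefficients are $O(S)$. By the symmetry of $P$, the coefficient of $x_{c_0}^2x_{c_1}\cdots x_{c_j}$ is

$$j!\sum_\sigma\pi_\sigma F_\sigma(u_0,\dots,u_j),$$

where $\pi_\sigma$ is the fraction of the tuples of shape $\sigma$ that have colors $(c_0,\dots,c_j)$.

We have $\pi_\sigma=0$ unless $\sigma\le\tau$ entrywise. Also $\pi_\tau\ge p^{-J(j+1)}$, because $l$ distinct random children of a node have $l$ prescribed distinct residues with probability at least $p^{-l}$. If $\sigma\le\tau$, then $\sigma$ is loose and $\mathcal K_\tau\subset\mathcal K_\sigma$. The claim follows by induction on the sum of the entries of $\tau$.

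*Step 2: a third derivative is small.*

Fix a loose $\sigma$ and write $F=F_\sigma$, $\mathcal K=\mathcal K_\sigma$. The polynomial $F$ has bounded degree, and $\mathcal K$ is convex and symmetric. Restricting $F$ to lines through the origin shows that $|F|\lesssim S$ on every fixed dilate of $\mathcal K$. Hence, at each point of $\mathcal K$, all mixed derivatives of $F$ along directions in $C\mathcal K$ are $O(S)$. The same holds for complex directions whose real and imaginary parts lie in $C\mathcal K$.

A displacement of a single $u_i$ by a vector of length $\rho_J$ belongs to $\mathcal K$. Thus

$$\text{every derivative of }F\text{ of order }l\text{ is }O(S/\rho_J^l)\text{ on }\mathcal K.\tag{8}$$

By (6),

$$S/\rho_J^2\le\Omega,\qquad\rho_0S/\rho_J^3\le\Omega.\tag{9}$$

Let $\partial_i$ be the derivative in $u_i$ along $a$. For $l=1,2,3$, put

$$I_l\doteq\{0\}\cup\{i\ge1:\sigma_{0i}>\ell_l\},\qquad\nabla_l\doteq\sum_{i\in I_l}\partial_i.$$

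Then $|I_l|\le l$ and $\nabla_1=\partial_0$. If $i\in I_l$ and $i'\notin I_l$, then $\sigma_{ii'}\le\ell_l$. So a common displacement of all $u_i$, $i\in I_l$, by a vector of length $\rho_{\ell_l}$ belongs to $\mathcal K$. Each factor $\nabla_l$ therefore contributes only $O(1/\rho_{\ell_l})$ to a derivative bound. Now use the identity

$$\begin{aligned}\nabla_1^3={}&\nabla_3^3-3\nabla_1\nabla_3^2+6\nabla_1\nabla_2\nabla_3-3\nabla_2^2\nabla_3\\&+3(\nabla_2-\nabla_1)^2\nabla_3-(\nabla_3-\nabla_1)^3.\end{aligned}\tag{10}$$

Applied to $F$, each of the first four terms is $O(S/(\rho_{\ell_1}\rho_{\ell_2}\rho_{\ell_3}))$. This is $O(\Omega)$, because $\ell_1+\ell_2+\ell_3\le J$.

The operators $\nabla_2-\nabla_1$ and $\nabla_3-\nabla_1$ involve at most one and at most two indices $i\ge1$, respectively. So every monomial in the last two terms of (10) contains $\partial_i^2$ for some $i\ge1$.

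Let $G_i$ be $F$ with $\Gamma(u_i)$ replaced by $\nu$. It does not depend on $u_i$. The second derivative of $F$ in $u_i$ along $e$ is $\psi_{ee}(u_i)G_i$. By (8), $|G_i|\lesssim S/\rho_J^2$, and $|\partial_{i'}G_i|\lesssim S/\rho_J^3$ for $i'\ne i$. Moreover,

$$\partial_i^3F=\psi_{aaa}G_i,\qquad\partial_i^2\partial_{i'}F=\psi_{aa}(u_i)\,\partial_{i'}G_i.$$

Both are $O(\Omega)$, by (9) and $\psi_{aa}(u_i)=O(\rho_0)$. We conclude that

$$|\partial_0^3F|\lesssim\Omega\quad\text{on }\mathcal K.\tag{11}$$

*Step 3: using the cubic term.*

Fix a point of $\mathcal K$, and define the symmetric bilinear form

$$\Pi(x,x')\doteq P_\sigma\big(x\otimes x'\otimes\Gamma(u_1)\otimes\dots\otimes\Gamma(u_j)\big).$$

With $\Gamma$ and its derivatives evaluated at $u_0$, put $\beta_0=\Pi(\Gamma,\nu)$, $\beta_1=\Pi(\Gamma_e,\nu)$ and $\beta_2=\Pi(\Gamma_a,\nu)$. Differentiating $F=\Pi(\Gamma,\Gamma)$ in $u_0$ gives

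$$\begin{aligned}F_{eee}&=2\psi_{eee}\beta_0+6\psi_{ee}\beta_1,\\F_{eea}&=2\psi_{eea}\beta_0+4\psi_{ea}\beta_1+2\psi_{ee}\beta_2,\\F_{aaa}&=2\psi_{aaa}\beta_0+6\psi_{aa}\beta_2,\\F_{ee}&=2\psi_{ee}\beta_0+2\Pi(\Gamma_e,\Gamma_e).\end{aligned}$$

The first two equations and (8) give $|\beta_1|+|\beta_2|\lesssim|\beta_0|+S/\rho_J^3$. The third, with (9) and (11), gives $|\beta_0|\lesssim\Omega+\rho_0|\beta_0|$. Hence $|\beta_0|\lesssim\Omega$ for large $b$. The fourth, with (8) and (9), now gives $|\Pi(\Gamma_e,\Gamma_e)|\lesssim\Omega$.

The values of any background on a tuple of shape $\sigma$ lie in $\mathcal K_\sigma$. Averaging the last bound and summing over the loose shapes yields $|P(M'(\omega,y))|\lesssim\Omega\max|y|$. ■

## Appendix D. The Third Regime

Assume $D>6A$. Let $b$ be the smallest multiple of $p$ with $b^{d(p-1)}\ge N$, so that $b^{d(p-1)}\asymp N$. Put

$$\epsilon\doteq b^{-s}\rho_0^2\rho_J=b^{-s(3p+J+7)}.$$

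Then $\rho_0^4=o(\epsilon)$, so Lemma 13 applies. Let $v_i(u,z)=O(\epsilon)$ be the variance of its variable $t$ for $\vartheta=\theta_i(z)$.

**Sites.** Partition $[0,1]^d$ into $b^{dp}$ equal cells. To *subdivide* a cube by a factor $l$, keep the subcube of half its side at its lower corner and cut that subcube into $l^d$ equal cubes. Subdivide each cell $J$ times by the factor $b$, and identify the resulting cubes with the leaves. Subdivide each leaf once by the factor $b^{(p-J)/2}$. The sites are the lower corners of these last cubes.

Each cell contains $b^{d(p+J)/2}$ sites. Up to constants, the distance between two distinct sites is at least

- $b^{-p}$, if they lie in different cells;
- $b^{-(p+\ell+1)}$, if their leaves have a common prefix of length $\ell<J$;
- $b^{-(3p+J)/2}$, in all cases.

**Solving the moment equations.** Choose a basis $M(\omega_I,k_I)$, $I=1,\dots,n_0$, of the span of $\mathcal M$ that has maximal volume among bases contained in $\mathcal M$. Here $n_0$ is bounded, and we write $\omega_I=(m_I,u_I)$. By Cramer's rule, every point of $\operatorname{conv}\mathcal M$ has coordinates in $[-1,1]$.

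Fix a site $z$. For $c\in[-1/8,1/8]^{n_0}$, put

$$y_I(w)\doteq\tfrac98\,v_2(u_I(w),z)-\big(\tfrac98+c_Ik_I(w)\big)\,v_1(u_I(w),z).$$

Then $|y_I|\lesssim\epsilon$. By Lemma 15, $\sum_IM'(\omega_I,y_I)$ lies in the span of $\mathcal M$ and has coordinates $O(b^{-s})$. For large $b$, these coordinates define a continuous map of $[-1/8,1/8]^{n_0}$ into itself. A fixed point $c=c(z)$ satisfies

$$\sum_Ic_I(z)\,M(\omega_I,k_I)=\sum_IM'(\omega_I,y_I).\tag{12}$$

Where $\theta_1(z)=\theta_2(z)$, we take the solution $c(z)=0$.

**The priors.** The cells are independent. In each cell, draw a uniform index $I$ and a uniform automorphism of the tree. For a site $z$, let $w$ be the image of its leaf under this automorphism. Under hypothesis $i$, the site has mass and conditional law

$$\mu(z)=m_I(w)\,\zeta_z,\qquad P_z=\Gamma(u_I(w))+t_z\Gamma_e(u_I(w)).$$

Given $I$ and the automorphism, all the variables $\zeta_z$ and $t_z$ are independent. The variable $t_z$ comes from Lemma 13 with $\vartheta=\theta_i(z)$. With equally likely signs,

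$$\zeta_z=1\pm\sqrt{\tfrac18+c_I(z)k_I(w)}\quad(i=1),\qquad\zeta_z=1\pm\sqrt{\tfrac18}\quad(i=2).$$

The masses lie in $[1/2,3]$, so each cell has probability at least $b^{-dp}/6$. A cube of volume at least $1/N$ is at least $b$ cells wide, and (A3) follows.

The $u$-coordinate of $P_z$ is $u_I(w)+t_ze$. Comparing $\rho_\ell$ and $\sqrt\epsilon$ with the distances between sites shows that its $s$-Hölder constant is $O(b^{-s})$. By Appendix B, both priors are supported on the model.

**The Hellinger distance.** Apply Lemma 14 to one cell. Use the uniform measure on $\{\text{sites of the cell}\}\times\mathcal U$, with

$$g_i(z,x)=|\mathcal U|\,\mu(z)P_z(x),\qquad\lambda=4Nb^{-dp}\asymp b^{-d}.$$

Given $I$ and the automorphism, $\zeta_zP_z$ has mean $\Gamma(u_I(w))$ under both hypotheses. The difference of its second moments is

$$c_I(z)k_I(w)\,\Gamma(u_I(w))^{\otimes2}-y_I(w)\,\Gamma_e(u_I(w))^{\otimes2}.$$

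Consider a tuple of $l\le p$ sites. There are three cases.

1. If the sites are distinct, then $\Delta_l=0$.
2. Suppose one site $z$ occurs twice and there is no other repetition. List the leaves of the distinct sites, starting with that of $z$, and let $\sigma$ be their shape. If $\sigma$ is loose, then $\Delta_l=0$ by (12). If $\sigma$ is tight, (12) gives $\sum_Ic_I(z)M_\sigma(\omega_I,k_I)=0$. Only the terms with $y_I$ remain, so $|\Delta_l|\lesssim\epsilon$. By (7), the tight tuples of this kind have measure $O(b^{-d(p+J)/2}b^{-dJ})$.
3. The remaining tuples have measure $O(b^{-d(p+J)})$, and $\Delta_l$ is bounded on them.

For $l>p$, we use $|\Delta_l|\le C^l$. The squared Hellinger distance in one cell is therefore at most a constant times

$$\lambda\big(\epsilon^2b^{-d(p+3J)/2}+b^{-d(p+J)}+\lambda^p\big).$$

The priors differ only in cells on which $\theta_1\not\equiv\theta_2$. Since $D>6A$ implies $\gamma>6s$, we have $r\ge b^{-p}$, and there are $O(r^db^{dp})$ such cells. The total squared Hellinger distance is thus at most a constant times

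$$N\epsilon^Ab^{-d(p+3J)/2}+Nb^{-d(p+J)}+Nb^{-dp}.\tag{13}$$

The last two terms tend to zero.

**Choice of $p$ and $J$.** Let

$$\xi_0\doteq\frac{D-6A}{2A+3D}\in(0,1/3),\qquad\text{so that}\qquad\frac{3+\xi_0}D=\alpha_3.$$

Choose a rational $\xi\in(\xi_0,1/2)$ with $(3+\xi)/D<\alpha_3+\eta$. Let $p\to\infty$ through values for which $p$ and $J=\xi p$ are even. The exponent of $N$ in $\epsilon$ tends to $-(3+\xi)/D$. The exponent of $N$ in the first term of (13) tends to

$$1-\frac{A(3+\xi)}D-\frac{1+3\xi}2=-\Big(\frac AD+\frac32\Big)(\xi-\xi_0)<0.$$

Fix a sufficiently large such $p$. Then (13) tends to zero as $N\to\infty$, while $\epsilon\gtrsim N^{-\alpha_3-\eta}$. The reduction in Appendix B gives the lower bound.

Finally, suppose $\gamma=\infty$. Here and in the second regime, we may spread each site over the corner subcube of half the side of its finest cube, keeping $P_z$ constant there. This preserves the separations up to constants and leaves the Hellinger distance unchanged. The resulting density of $Z$ is bounded by a constant depending only on $d$ and $J$. This completes the proof of Theorem 10. ■
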